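# A short proof that the Lanczos procedure preserves the structure of definite Bethe–Salpeter Hamiltonian matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theoretical result of Shao, da Jornada, Lin, Yang, Deslippe, and Louie on the Lanczos procedure for definite Bethe–Salpeter Hamiltonian matrices. The result says that, in exact arithmetic and with a structured starting vector, the procedure yields a positive definite tridiagonal matrix and a pair of structured biorthogonal bases. Our proof rests on the observation that the procedure generates the same vectors in two different inner products. The biorthogonality then follows from the ordinary orthogonality of Lanczos vectors by subtraction. No polynomial expansion, spectral decomposition, or reduction to real Hamiltonian form is needed. The known formula for the approximate optical absorption spectrum is recovered as a corollary.

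# 1 Introduction

The way a molecule or a solid absorbs light is governed by interacting electron–hole pairs, whose energies are determined by the Bethe–Salpeter equation. Discretizing this equation leads to a *Bethe–Salpeter Hamiltonian* (BSH) matrix

$$H=\begin{bmatrix}A&B\\-\overline B&-\overline A\end{bmatrix}=C\Omega,\qquad C=\begin{bmatrix}I_n&0\\0&-I_n\end{bmatrix},\qquad \Omega=\begin{bmatrix}A&B\\ \overline B&\overline A\end{bmatrix},\tag{1}$$

where $A,B\in\mathbb C^{n\times n}$ satisfy $A^{\mathsf H}=A$ and $B^{\mathsf T}=B$. The matrix $H$ is called *definite* if the Hermitian matrix $\Omega$ is positive definite, written $\Omega\succ0$. We consider only definite BSH matrices, and all arithmetic is exact.

Given an optical transition vector $d\in\mathbb C^n$ and a Gaussian or Lorentzian function $g_\sigma$, the broadened absorption spectrum at frequency $\omega$ is

$$\epsilon_\sigma(\omega)=d_r^{\mathsf H}g_\sigma(\omega I_{2n}-H)d_l,\qquad d_l=\begin{bmatrix}d\\ \overline d\end{bmatrix},\qquad d_r=Cd_l.\tag{2}$$

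For large $n$ one estimates (2) by projecting $H$ onto a small subspace. The projection is *structure preserving* when two properties of the exact problem survive:

- the eigenvalues are real and symmetric about the origin;
- the weights of an eigenvalue pair in (2) are opposite, the positive eigenvalue carrying the nonnegative one.

Grüning, Marini, and Gonze [3, 4] applied the Lanczos procedure to $H$ in the inner product defined by $\Omega$. Shao et al. [8] applied it to $H^2$ and showed that the resulting projection is structure preserving. Their analysis consists of two theorems. The first [8, Theorem 2] gives the recurrence and the $\Omega$-orthogonality of the Lanczos vectors. The second [8, Theorem 3] strengthens this orthogonality to the biorthogonality that defines the projection. To prove it, the Lanczos vectors are written as polynomials in $H^2$ applied to the starting vector, and two families of inner products are expanded into monomials. Essentially the same mechanism underlies the earlier isotropy theorem of Mehrmann and Watkins [7].

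In this paper we obtain both theorems from one argument. The Lanczos recurrence for $H^2$ uses its inner product only to measure the lengths of structured vectors, and these lengths do not change when $\Omega$ is replaced by $\Omega+\tau C$. The Lanczos vectors are therefore orthonormal for both matrices when $\tau$ is small. Subtracting the two orthogonality relations gives the missing one. The part corresponding to [8, Theorem 2] remains the usual Lanczos argument. The simplification is that [8, Theorem 3] needs no tool beyond it.

Section 2 collects the elementary facts that we use. Section 3 proves the main theorem, derives the formula for the absorption spectrum, and compares the proof with earlier ones.

# 2 Preliminaries

## 2.1 Properties of structured vectors

The sets

$$\mathcal U_\pm=\left\{\begin{bmatrix}u\\ \pm\overline u\end{bmatrix}:u\in\mathbb C^n\right\}$$

are closed under real linear combinations. We need three facts, all of which appear in [4] and [8]. First, block multiplication gives

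$$H\begin{bmatrix}u\\ \pm\overline u\end{bmatrix}=\begin{bmatrix}v\\ \mp\overline v\end{bmatrix},\qquad v=Au\pm B\overline u,\tag{3}$$

so that $H\mathcal U_\pm\subseteq\mathcal U_\mp$. Second, since $\|u\|_2=\|\overline u\|_2$,

$$x^{\mathsf H}Cx=0,\qquad (x\in\mathcal U_+\cup\mathcal U_-).\tag{4}$$

Third, both of the matrices

$$CH=\Omega,\qquad \Omega H=\Omega C\Omega\tag{5}$$

are Hermitian.

## 2.2 Hermitian Lanczos procedure

Let $\langle\cdot,\cdot\rangle$ be any positive definite Hermitian inner product on $\mathbb C^{2n}$ in which $H$ is self-adjoint, and let $\|\cdot\|$ be its norm. Since $\langle H^2q,q\rangle=\|Hq\|^2$, the Lanczos procedure [6] for $H^2$ can be written with norms alone. Starting from a unit vector $q_1$, with $q_0=0$ and $\beta_0=0$, its $j$th step is

$$\alpha_j=\|Hq_j\|^2,\qquad r_j=H^2q_j-\alpha_jq_j-\beta_{j-1}q_{j-1},\qquad \beta_j=\|r_j\|,\qquad q_{j+1}=r_j/\beta_j.\tag{6}$$

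If $\beta_j=0$, the procedure *breaks down*, and we set $q_{j+1}=0$ and stop. Thus $k$ steps can be performed exactly when $\beta_1,\dots,\beta_{k-1}>0$. With $Q_j=[q_1,\dots,q_j]$, these steps read

$$H^2Q_k=Q_kT_k+\beta_kq_{k+1}e_k^{\mathsf H},\tag{7}$$

where $T_k$ is the real symmetric tridiagonal matrix with diagonal $\alpha_1,\dots,\alpha_k$ and subdiagonal $\beta_1,\dots,\beta_{k-1}$, and $e_j$ denotes a coordinate vector. The following lemma is classical.

**Lemma 1.** *After $k$ steps of (6), the vectors $q_1,\dots,q_{k+1}$ are orthonormal, except that $q_{k+1}=0$ if $\beta_k=0$.*

*Proof.* Suppose that $q_1,\dots,q_j$ are orthonormal, where $j\le k$. We have $\langle H^2q_j,q_j\rangle=\alpha_j$, and for $i<j$,

$$\langle H^2q_j,q_i\rangle=\langle q_j,\ \beta_{i-1}q_{i-1}+\alpha_iq_i+\beta_iq_{i+1}\rangle=\beta_{j-1}\delta_{i,j-1}.$$

Hence $r_j$ is orthogonal to $q_1,\dots,q_j$, and the claim follows by induction. $\square$

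# 3 Structure preserving Lanczos procedure

## 3.1 Main theorem

The next theorem contains [8, Theorems 2 and 3]. It also allows a breakdown in the last step, and it does not assume $k<n$.

**Theorem 1.** *Let $H=C\Omega$ be a definite BSH matrix, and let $u_1\in\mathbb C^n$ satisfy $\operatorname{Re}(u_1^{\mathsf H}Au_1+u_1^{\mathsf H}B\overline u_1)=1$. Suppose that $k$ steps of (6) are performed in the inner product $\langle x,y\rangle=\frac12y^{\mathsf H}\Omega x$, starting from $q_1=[u_1^{\mathsf T},\overline u_1^{\mathsf T}]^{\mathsf T}$. Then the following statements hold.*

*(a) Every Lanczos vector has the form $q_j=[u_j^{\mathsf T},\overline u_j^{\mathsf T}]^{\mathsf T}$. With $U_k=[u_1,\dots,u_k]$,*

$$H^2\begin{bmatrix}U_k\\ \overline U_k\end{bmatrix}=\begin{bmatrix}U_k\\ \overline U_k\end{bmatrix}T_k+\beta_k\begin{bmatrix}u_{k+1}\\ \overline u_{k+1}\end{bmatrix}e_k^{\mathsf H}.\tag{8}$$

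*The real symmetric tridiagonal matrix $T_k$ is positive definite and has nonnegative entries. Moreover, $q_i^{\mathsf H}\Omega q_j=2\delta_{ij}$ for $1\le i,j\le k$. If there is no breakdown, then $\beta_k>0$ and this relation holds for $1\le i,j\le k+1$.*

*(b) With $V_k=AU_k+B\overline U_k$,*

$$\begin{bmatrix}V_k&U_k\\ \overline V_k&-\overline U_k\end{bmatrix}^{\mathsf H}\begin{bmatrix}U_k&V_k\\ \overline U_k&-\overline V_k\end{bmatrix}=2I_{2k}.\tag{9}$$

*Proof.* (a) The assumption on $u_1$ says that $\|q_1\|=1$, and $H$ is self-adjoint by (5). The coefficients in (6) are real and nonnegative. Hence (3) gives, step by step,

$$q_j,\ r_j\in\mathcal U_+,\qquad Hq_j\in\mathcal U_-,\tag{10}$$

and (7) becomes (8). The orthogonality is Lemma 1. By (7), the $(i,j)$ entry of $T_k$ is then $\langle H^2q_j,q_i\rangle=\langle Hq_j,Hq_i\rangle$. As $H$ is nonsingular, $T_k$ is the Gram matrix of linearly independent vectors, so $T_k\succ0$.

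(b) Choose $\tau>0$ so small that $\Omega'=\Omega+\tau C\succ0$. By (5), $H$ is also self-adjoint in the inner product $\frac12y^{\mathsf H}\Omega'x$. By (4), the two norms agree on all vectors in (10), and (6) takes the norm of no other vector. *The procedure therefore generates the same vectors in both inner products.* Lemma 1, applied to each, gives $Q_{k+1}^{\mathsf H}\Omega'Q_{k+1}=Q_{k+1}^{\mathsf H}\Omega Q_{k+1}$, that is,

$$Q_{k+1}^{\mathsf H}CQ_{k+1}=0.\tag{11}$$

By (3) and $CH=\Omega$, the left-hand side of (9) equals

$$[\Omega Q_k,\ CQ_k]^{\mathsf H}[Q_k,\ HQ_k]=\begin{bmatrix}Q_k^{\mathsf H}\Omega Q_k&Q_k^{\mathsf H}CH^2Q_k\\ Q_k^{\mathsf H}CQ_k&Q_k^{\mathsf H}\Omega Q_k\end{bmatrix}.$$

The diagonal blocks are $2I_k$ by (a). The other two vanish by (11) and (7). $\square$

We remark that (11) does not follow from (4) by polarization, because $\mathcal U_+$ is only a real vector space. For $x,y\in\mathcal U_+$ with upper halves $u$ and $w$, we have $x^{\mathsf H}Cy=2\mathrm i\operatorname{Im}(u^{\mathsf H}w)$, which is nonzero in general. So the two inner products differ on $\mathcal U_+$ even though their norms agree there. The proof works because (6) takes only norms as input, while Lemma 1 returns orthogonality over $\mathbb C$.

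## 3.2 Estimation of the absorption spectrum

We now confirm, along the lines of [8, Section 4.3], that Theorem 1 delivers the two properties listed in Section 1. Set

$$W=[Q_k,\ HQ_k],\qquad \widetilde W=\tfrac12[\Omega Q_k,\ CQ_k],\qquad H_k=\begin{bmatrix}0&T_k\\ I_k&0\end{bmatrix}.$$

Equations (7) and (9) can be written as

$$HW=WH_k+\beta_kq_{k+1}e_{2k}^{\mathsf H},\qquad \widetilde W^{\mathsf H}W=I_{2k}.\tag{12}$$

Lemma 1 and (11) give $\widetilde W^{\mathsf H}q_{k+1}=0$. Thus $W\widetilde W^{\mathsf H}$ is a projector, and $H_k=\widetilde W^{\mathsf H}HW$ is the projected matrix. Being self-adjoint, $H$ is diagonalizable with real eigenvalues, so $f(H)$ is defined for every function $f$ on $\mathbb R$.

**Corollary 1.** *In the setting of Theorem 1, take $u_1=d/\sqrt\rho$, where $d\ne0$ and $\rho=\frac12d_l^{\mathsf H}\Omega d_l$. Let $s_1,\dots,s_k$ be real orthonormal eigenvectors of $T_k$ with eigenvalues $\theta_1^2,\dots,\theta_k^2$, where $\theta_j>0$. Then $H_k$ is diagonalizable with eigenvalues $\pm\theta_j$, and for every $f:\mathbb R\to\mathbb C$,*

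$$d_r^{\mathsf H}Wf(H_k)\widetilde W^{\mathsf H}d_l=\rho\sum_{j=1}^k\frac{s_j(1)^2}{\theta_j}\bigl[f(\theta_j)-f(-\theta_j)\bigr].\tag{13}$$

*If $\beta_k=0$, this quantity equals $d_r^{\mathsf H}f(H)d_l$.*

*Proof.* We have $d_l=\sqrt\rho\,We_1$ and $d_r=2\sqrt\rho\,\widetilde We_{k+1}$. By (12), the left-hand side of (13) is therefore $2\rho\,e_{k+1}^{\mathsf H}f(H_k)e_1$. The $2k$ vectors $z_j^\pm=[\pm\theta_js_j^{\mathsf T},s_j^{\mathsf T}]^{\mathsf T}$ are linearly independent and satisfy

$$H_kz_j^\pm=\pm\theta_jz_j^\pm,\qquad e_1=\sum_{j=1}^k\frac{s_j(1)}{2\theta_j}(z_j^+-z_j^-),\qquad e_{k+1}^{\mathsf H}z_j^\pm=s_j(1).$$

This proves (13). If $\beta_k=0$, then $HW=WH_k$, and hence $f(H)W=Wf(H_k)$. The last claim now follows from $d_l=W\widetilde W^{\mathsf H}d_l$. $\square$

With $f(t)=g_\sigma(\omega-t)$, formula (13) is the estimate of $\epsilon_\sigma(\omega)$ in [8, (29)]. It is real and odd in $\omega$. It is nonnegative for $\omega>0$, because $g_\sigma(t)$ is a decreasing function of $|t|$ and $|\omega-\theta_j|\le\omega+\theta_j$.

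## 3.3 Connection with other proofs

**Expansion into monomials.** The proof of (9) in [8] adds three steps to the Lanczos argument. It first shows that $x^{\mathsf H}(H^{\mathsf H})^{\ell_1}CH^{\ell_2}x=0$ for all $x\in\mathcal U_\pm$ whenever $\ell_1+\ell_2$ is even. It then represents $q_j$ and $Hq_j$ by real polynomials in $H^2$. Finally it expands the products of these polynomials, once for each off-diagonal block of (9). All three steps are absent from our proof, which instead invokes Lemma 1 a second time and involves no power of $H$ above the second.

**Isotropy of Krylov subspaces.** The matrix $\mathrm iH$ is unitarily similar to a real Hamiltonian matrix [9], whose square $S$ is skew-Hamiltonian. In these coordinates (11) says that a Krylov subspace of $S$ is isotropic. This is a special case of a theorem of Mehrmann and Watkins [7]; see also [10], and [2] for the skew-symmetric analogue. That theorem needs no definiteness and is in this respect more general than (11). Its proof, however, is again an argument about all powers: $JS^m$ is skew-symmetric for every $m$, where $J$ is the matrix of the symplectic form. A complete proof along this route needs that argument, the change of coordinates, and the identification of the Lanczos vectors with a Krylov basis, in addition to part (a).

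**Lanczos procedure for $H$.** Grüning, Marini, and Gonze [4] used (3) and (4) to show that the Lanczos vectors of $H$ alternate between $\mathcal U_+$ and $\mathcal U_-$, and that the diagonal coefficients vanish. To reach Theorem 1 from there, one must still identify every other vector with a Lanczos vector of $H^2$, and recover $V_k$ from the remaining ones through the bidiagonal Cholesky factor of $T_k$. In [8, Section 4.4] this correspondence is derived with the help of (9). Our proof needs only the one recurrence.

**Shifts of definite pencils.** Replacing $\Omega$ by $\Omega+\tau C$ is a standard device for definite matrix pencils; see, e.g., [5]. We are not aware of an earlier use of the invariance of (6) under this shift to prove an orthogonality relation.

# 4 Concluding remarks

For a definite BSH matrix and a structured starting vector, the Lanczos procedure for $H^2$ cannot distinguish $\Omega$ from a positive definite shift $\Omega+\tau C$. This fact turns the classical orthogonality of Lanczos vectors into the biorthogonality theorem of [8], from which the structure of the approximate absorption spectrum follows. The results themselves are due to [8], and our contribution is the proof. We have not considered rounding errors or restarting. In particular, the comparison in Section 3.3 does not cover the analysis of the thick-restart variants in [1].
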